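# A Quadratic Convergence Criterion for Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quadratic Synchronization Rule (QSR) of Gu et al. (2024) lets workers take $H\sim\eta^{-2}$ local steps between model averages. Global guarantees for non-convex Local SGD stop at $H\sim\eta^{-1}$, since in longer rounds the workers can enter different basins and averaging can undo their progress. We ask whether QSR converges at all. For polynomially decaying learning rates and bounded iterates, we prove that the global iterates almost surely accumulate at a critical point, on every smooth loss and under every deterministic synchronization schedule. We then consider landscapes with strict saddles and nondegenerate manifolds of minimizers, under standard regularity and noise conditions. There, Local SGD converges in probability to the set of local minimizers **if and only if the sum of squared learning rates in a round tends to zero**. Thus the threshold for convergence is quadratic, and QSR lies exactly on it. When the learning rates are square-summable, convergence is almost sure, however rarely the workers synchronize.

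## 1 Introduction

In Local SGD, $K$ workers run SGD independently and average their parameters every $H$ steps. Gu et al. (2024) proposed to increase $H$ like $\eta^{-2}$ as the learning rate $\eta$ decays, and also tested $H\sim\eta^{-3}$. Their motivation is generalization. Their theorem describes $\mathcal O(\eta^{-2})$ steps at a constant learning rate in the basin of one manifold of minimizers. They regard $H\sim\eta^{-1}$ as the scaling that optimization alone would suggest.

The optimization literature supports that view. Its guarantees for general non-convex losses either assume $\eta H=\mathcal O(1)$ or become vacuous as $\eta H\to\infty$ (Zhou & Cong, 2018; Yu et al., 2019; Koloskova et al., 2020; Wang & Joshi, 2021; Glasgow et al., 2022). The obstacle is real. Near a saddle, independent workers can separate within $\mathcal O(\eta^{-1}\log\eta^{-1})$ steps, and the average of different minimizers can have a high loss (Zhang et al., 2016). A round of QSR is far longer than this separation time.

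This leaves a basic question unanswered: *does Local SGD with QSR converge, and which synchronization rules do?*

**Our Contributions.**

1. Finding critical points requires no relation between $H$ and $\eta$. For analytic losses with nondegenerate noise, the same holds for second-order stationary points (Theorem 3.1).
2. We give a necessary and sufficient condition on the schedule for convergence of the whole trajectory: $\sum_{t\in\text{round}}\eta_t^2\to0$ (Theorem 3.2). This extends the range of global guarantees from $H=\mathcal O(\eta^{-1})$ to $H=o(\eta^{-2})$, and to all schedules when $\sum_t\eta_t^2<\infty$.
3. We exhibit a quartic loss that parallel SGD minimizes but QSR, with the same learning rates, does not (Proposition 4.1).

## 2 Our Setting: Arbitrary Synchronization Rules

**Local SGD.** Let $\mathcal L(\theta)=\mathbb E_\xi[\ell(\theta;\xi)]$ on $\mathbb R^d$, where $\xi$ denotes a local batch. A *schedule* is any deterministic sequence of integers $1=\tau_0<\tau_1<\cdots$. All workers start from the same point and update
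$$
\theta_{k,t+1}=\theta^+_{k,t}-\eta_t\nabla\ell(\theta^+_{k,t};\xi_{k,t}),\qquad
\theta^+_{k,t}=\begin{cases}\bar\theta_t,&t\in\{\tau_s\},\\ \theta_{k,t},&\text{otherwise.}\end{cases}
$$
Here $\bar\theta_t=\frac1K\sum_k\theta_{k,t}$, and the $\xi_{k,t}$ are i.i.d. The points $\bar\theta_{\tau_s}$ are the *global iterates*.

**Learning Rates and Power Rules.** Throughout, $\eta_t$ is nonincreasing and $\eta_t=\Theta(t^{-a})$ for some $a\in(0,1]$. The power rule with exponent $\gamma\ge0$ and coefficient $\alpha>0$ is
$$
\tau_{s+1}-\tau_s=\max\{H_{\rm base},\lfloor(\alpha/\eta_{\tau_s})^\gamma\rfloor\}.
$$
QSR is the case $\gamma=2$. For a general schedule, define
$$
V_s=\sum_{t=\tau_s}^{\tau_{s+1}-1}\eta_t^2,\qquad W_s=\sum_{t=\tau_s}^{\tau_{s+1}-1}\eta_t^{3/2}.
$$

## 3 Theoretical Guarantees for Synchronization Rules

**Setup.** Stochastic gradients are unbiased, with covariance $\Sigma(\theta)$. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

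**Assumption 3.1.** $\mathcal L$ is $\mathcal C^\infty$. There is a closed ball $\mathcal B$ containing the initial point such that $\theta-\eta\nabla\ell(\theta;\xi)\in\mathcal B$ for all $\theta\in\mathcal B$, all $\xi$ and all $\eta\in[0,\eta_1]$.

For example, such a ball exists when weight decay of strength in $(0,1/\eta_1]$ is added to sample losses with uniformly bounded gradients.

**Assumption 3.2.** Near each critical point $x^*\in\mathcal B$, we have $\|\nabla\mathcal L\|\ge c|\mathcal L-\mathcal L(x^*)|^\kappa$ for some $c>0$ and $\kappa\in(0,1)$.

This inequality holds for every real analytic loss (Łojasiewicz, 1963) and every Morse–Bott loss.

**Assumption 3.3.** $\Sigma$ is continuous. At each strict saddle $x^*\in\mathcal B$, we have $\operatorname{tr}(P\Sigma(x^*))>0$, where $P$ is the orthogonal projection onto the negative eigenspace of $\nabla^2\mathcal L(x^*)$.

Let $\Gamma$ be the compact set of critical points in $\mathcal B$ with positive semidefinite Hessian.

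**Theorem 3.1 (Recurrence).** *Under Assumption 3.1, for every schedule, almost surely a subsequence of the global iterates converges to a critical point. Under Assumptions 3.1–3.3, almost surely a subsequence converges to a point of $\Gamma$.*

To describe the whole trajectory, we use
$$
\Delta_t=\min_{\zeta\in\Gamma}\max_k\|\theta_{k,t}-\zeta\|.
$$
Thus $\Delta_t\to0$ means that the workers reach consensus and approach $\Gamma$. In particular, it implies $\nabla\mathcal L(\bar\theta_t)\to0$.

We call $\Gamma$ *nondegenerate* if it is a finite disjoint union of compact smooth manifolds without boundary, and $\ker\nabla^2\mathcal L(\zeta)$ is the tangent space at each $\zeta\in\Gamma$. This is the manifold assumption of Gu et al. (2023; 2024), imposed on each component. As in their work, $\Sigma_\parallel(\zeta)$ is the covariance of the tangential part of the noise.

**Theorem 3.2 (Convergence Criterion).** *Let Assumptions 3.1–3.3 hold, and let every point of $\Gamma$ be a local minimizer.*

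1. *If $\Gamma$ is nondegenerate and $V_s\to0$, then $\Delta_t\to0$ in probability.*
2. *Suppose that $\Gamma$ is nondegenerate, $K\ge2$, and $\Sigma_\parallel$ vanishes nowhere on $\Gamma$. If $\Delta_t\to0$ in probability, then $V_s\to0$.*
3. *If $W_s\to0$, then $\Delta_t\to0$ in probability, even when $\Gamma$ is degenerate.*

*In Items 1 and 3, convergence is almost sure if $a>1/2$. In particular, $\Delta_t\to0$ almost surely under every schedule if $a>2/3$, or if $a>1/2$ and $\Gamma$ is nondegenerate.*

The proofs are in Appendix B.

**Interpretation of the criterion.** Two mechanisms separate the workers. The first is the instability of gradient flow, which limits earlier analyses to $\eta H=\mathcal O(1)$. It cannot prevent convergence forever. The workers are conditionally i.i.d., so with probability bounded below they all end a round in the same small ball, and averaging is then harmless. Enough consecutive coincidences of this kind carry the global iterate to a minimizer.

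The second mechanism is diffusion along $\Gamma$. It acts in every round and separates the workers by about $\sqrt{V_s}$. Only this mechanism appears in the criterion.

**Comparison of different scalings.** For a power rule, $V_s\le(\tau_{s+1}-\tau_s)\eta_{\tau_s}^2\to0$ when $\gamma<2$. If $a>1/2$, then $\sum_sV_s<\infty$. If $\gamma\ge2$ and $a\le1/2$, round $s$ contains $\Omega(\tau_s^{2a})$ steps with learning rate $\Omega(\tau_s^{-a})$, so $V_s=\Omega(1)$. Under the hypotheses of Item 2, this gives a complete classification.

| | $\gamma<2$ | $\gamma\ge2$ (QSR, cubic rule) |
|---|---|---|
| $0<a\le1/2$ | converges in probability | does not converge |
| $1/2<a\le1$ | converges almost surely | converges almost surely |

Hence the Robbins–Monro condition $\sum_t\eta_t^2<\infty$ is necessary and sufficient for QSR. Parallel SGD, which is the case $H=1$, does not need it.

## 4 An Example

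When the criterion fails, the loss of the synchronized model can suffer as well. On $\mathbb R^2$, take
$$
\ell(\theta;\xi)=\tfrac14(\|\theta\|^2-1)^2+\langle\xi,\theta\rangle,
$$
with $\xi$ uniform on the unit circle. Let $\eta_1\le1/20$, and start in the ball $\mathcal B$ of radius $2$ about the origin. Assumptions 3.1–3.3 hold. The origin is the only strict saddle, and $\Gamma$ is the unit circle, which is nondegenerate.

**Proposition 4.1.** *For $K\ge2$, we have $\mathcal L(\bar\theta_{\tau_s})\to0$ in probability if and only if $V_s\to0$.*

For instance, with $\eta_t=\Theta(t^{-1/2})$, parallel SGD minimizes this loss, while QSR fails for every $\alpha>0$.

## 5 Discussions and Future Directions

The exponent $2$, originally chosen for generalization, is also the exact boundary of global convergence. Our results are asymptotic, with $K$ and $d$ fixed. The probabilities in the proofs can be exponentially small in both, so we obtain no useful rate. We do not know whether this dependence is necessary. We also do not cover momentum, AdamW, or finite-horizon schedules such as cosine decay. Finally, the argument relies on all workers sampling from the same distribution.

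## A Additional Related Works

**Long synchronization periods.** For convex losses, Jensen's inequality makes averaging harmless for every $H$ (Woodworth et al., 2020). Spiridonoff et al. (2021) analyze a single final average under the Polyak–Łojasiewicz condition with a unique minimizer. Neither setting has competing basins. The growing periods of Shen et al. (2021) keep $\eta H$ bounded. These works give explicit rates, which ours does not.

**Convergence of a single SGD run.** Comparison with gradient flow is the classical ODE method (Benaïm, 1999). Saddle avoidance is proved by Pemantle (1990), Brandière & Duflo (1996) and Mertikopoulos et al. (2020), and Assumption 3.3 is of their type. These results concern processes with vanishing increments, whereas averaging can move a worker by a constant distance.

Lemma B.7 borrows the idea of comparing two trajectories from Jin et al. (2017), and uses the indefinite quadratic forms of hyperbolic dynamics. The path-length estimate in Lemma B.8 follows the Łojasiewicz approach to SGD of Tadić (2015) and Dereich & Kassing (2024).

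**Manifolds of minimizers.** The $\eta^{-2}$ time scale of motion along $\Gamma$ is described by Li et al. (2022) and Gu et al. (2023; 2024). Dereich & Kassing (2019) study how tangential fluctuations affect the averaging of one run over time.

## B Supplementary Materials for Sections 3 and 4

### B.1 Definitions and Preliminary Lemmas

Constants $c,C>0$ may depend on the problem, on $K$, and on parameters fixed earlier in an argument. They never depend on time or on the starting point. All $o(1)$ terms are uniform in the starting point.

Write $z_{k,t}=\nabla\ell(\theta^+_{k,t};\xi_{k,t})-\nabla\mathcal L(\theta^+_{k,t})$. By Assumption 3.1, all iterates lie in $\mathcal B$, and $\|z_{k,t}\|\le\sigma$ for some $\sigma>0$. By convexity, gradient descent steps preserve $\mathcal B$, and hence so does the gradient flow $\varphi_u$. Let $\beta\ge1$ bound $\|\nabla^2\mathcal L\|$ on $\mathcal B$, and put
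$$
u_t=\sum_{r<t}\eta_r,\qquad \epsilon_0=\frac a{40\beta},\qquad t^\sharp=\min\{t'>t:u_{t'}-u_t\ge\epsilon_0\log t\}.
$$
The *length* of $[t,t']$ is $u_{t'}-u_t$.

**Blocks and windows.** Let $b_0=1$, and let $b_{j+1}$ be the first synchronization time that is at least $b_j^\sharp$. *Block $j$* is $[b_j,b_{j+1}]$. The points $X_j=\bar\theta_{b_j}$ form a time-inhomogeneous Markov chain on $\mathcal B$.

Cut block $j$ into *windows* at those of the times $b_j^\sharp,(b_j^\sharp)^\sharp,\dots$ that precede $b_{j+1}$. The first window, and every window other than the last, has length at least $\epsilon_0\log b_j$. Only the first can have a synchronization time in its interior. The *positions* of worker $k$ in a window $[t,t']$ are $\theta^+_{k,r}$ for $t\le r<t'$ and $\theta_{k,r}$ for $t<r\le t'$.

Let $\mathcal N_t$ be the event that
$$
\Big\|\sum_{r=t}^{t'-1}\eta_rz_{k,r}\Big\|\le\eta_t^{2/5}\quad\text{for all $k$ and all }t<t'\le t^\sharp.
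$$
For large $t$, we have $\sum_{t\le r<t^\sharp}\eta_r^2\le\eta_t\log t$. The maximal Azuma inequality then gives, conditionally on the past,
$$
\mathbb P(\mathcal N_t^c)\le C\exp(-c\,\eta_t^{-1/5}/\log t).
$$
This is summable. Hence $\mathcal E_j=\bigcap_{t\ge b_j}\mathcal N_t$ has probability $1-o(1)$ given $X_j$.

**Lemma B.1 (Tracking).** *Consider a window starting at a large time $t$. On $\mathcal N_t$, the positions of worker $k$ at time $r$ in this window are within $\eta_t^{1/3}$ of $\varphi_{u_r-u_t}(\theta^+_{k,t})$.*

*Proof.* Either the window has no interior synchronization, or all workers begin it at the same point. In both cases, a worker's displacement is the sum of the averaged updates up to the latest synchronization in the window, if any, and its own updates afterwards. The noise contributes at most $3\eta_t^{2/5}$. Discretizing the flow contributes $\mathcal O(\eta_t\log t)$. So the largest error $e_r$ at time $r$ satisfies
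$$
e_r\le4\eta_t^{2/5}+\beta\sum_{t\le i<r}\eta_ie_i.
$$
The window has length at most $2\epsilon_0\log t$. Grönwall's inequality gives $e_r\le4\eta_t^{2/5}t^{a/20}\le\eta_t^{1/3}$. ∎

**Lemma B.2 (Sublevel sets).** *Fix $h<h'$. For large $j$, on $\mathcal E_j$, if a position of a worker in block $j$ has loss at most $h$, then all its later positions in that block have loss at most $h'$.*

*Proof.* By Sard's theorem, the values of $\mathcal L$ at its critical points in $\mathcal B$ form a compact null set. Choose $h<h_1<h_2<h'$ so that $[h_1,h_2]$ avoids this set. The gradient norm is bounded below on $\mathcal B\cap\{h_1\le\mathcal L\le h_2\}$. For large $j$, flowing for time $\epsilon_0\log b_j$ therefore maps $\mathcal B\cap\{\mathcal L\le h_2\}$ into $\{\mathcal L\le h_1\}$.

The loss does not increase along the flow. By Lemma B.1, the worker stays below $h_2$ for the rest of its current window. By induction, it begins each later window of the block below $h_2$, and stays below $h_2+o(1)$ there. ∎

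**Lemma B.3 (Coincidence).** *Let $Y_1,\dots,Y_K$ be i.i.d. conditionally on a $\sigma$-field $\mathcal G$. Let $U$ be a union of $N$ convex Borel sets. Then*
$$
\mathbb P\Big(\tfrac1K\textstyle\sum_kY_k\in U\Big)\ge\big(\mathbb P(Y_1\in U)/N\big)^K.
$$

*Proof.* One of the convex sets, say $U'$, has $\mathbb P(Y_1\in U')\ge\mathbb P(Y_1\in U)/N$. All the $Y_k$ lie in $U'$ with probability $\mathbb E[\mathbb P(Y_1\in U'\mid\mathcal G)^K]\ge\mathbb P(Y_1\in U')^K$. On that event, so does their average. ∎

### B.2 Proof for Theorem 3.1

**Proof outline.** We do not try to show that the loss decreases in expectation. We show instead that, from near any unwanted point, the chain has a fixed chance of reaching a lower loss. A compactness argument turns this into recurrence. The main work is at strict saddles, where averaging could cancel the escape of individual workers.

Call $x^*\in\mathcal B$ *escapable* if there are $\delta,p>0$ and an integer $m$ such that, for all large $j$ and all $x\in\mathcal B\cap B(x^*,\delta)$,
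$$
\mathbb P\Big(\min_{1\le i\le m}\mathcal L(X_{j+i})\le\mathcal L(x^*)-\delta\ \Big|\ X_j=x\Big)\ge p.
$$

**Lemma B.4.** *Let $O$ be relatively open in $\mathcal B$, and let every point of $\mathcal B\setminus O$ be escapable. Then there are $m$ and $p>0$ such that, for all large $j$ and all $x\in\mathcal B$,*
$$
\mathbb P(X_{j+i}\in O\text{ for some }0\le i\le m\mid X_j=x)\ge p.\tag{1}
$$

*Proof.* Call a point *good* if (1) holds throughout a relative neighborhood of it, for some $m,p$ and all large $j$. The good set is open and contains $O$. The constants can be chosen uniformly on any compact subset of it.

Suppose its complement is nonempty, and let $x^*$ minimize $\mathcal L$ on this compact set. Then $x^*$ is escapable, with some $\delta>0$. The compact set $\mathcal B\cap\{\mathcal L\le\mathcal L(x^*)-\delta\}$ consists of good points. By the Markov property, $x^*$ is good, a contradiction. ∎

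**Lemma B.5.** *Fix $h<h'$, $q>0$ and $m$. There is $p>0$ with the following property for all large $j$ and all $x$. Suppose that, given $X_j=x$, with probability at least $q$ some worker has a position of loss at most $h$ in blocks $j,\dots,j+m-1$. Then $\min_{1\le i\le m}\mathcal L(X_{j+i})\le h'$ with probability at least $p$.*

*Proof.* Put $h''=(h+h')/2$. By Lemma B.2 and a union bound, there are $i$ and $k$ with
$$
\mathbb P\big(\mathcal L(\theta_{k,b_{j+i}})\le h''\big)\ge q/(2mK).
$$
Cover $\mathcal B\cap\{\mathcal L\le h''\}$ by finitely many balls contained in $\{\mathcal L\le h'\}$. The points $\theta_{1,b_{j+i}},\dots,\theta_{K,b_{j+i}}$ are i.i.d. given the preceding global iterate. Now apply Lemma B.3. ∎

By Lemmas B.1 and B.5, **every noncritical point is escapable**, since the flow started near it lowers the loss by a fixed amount in unit time. For saddles, we first record a standard consequence of Assumption 3.2.

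**Lemma B.6.** *Let Assumption 3.2 hold and let $x^*\in\mathcal B$ be critical. For each $r>0$ there is $g(r)\in(0,r/4)$ such that a flow line started in $B(x^*,g(r))$ has loss at most $\mathcal L(x^*)-g(r)$ from the moment it leaves $B(x^*,r/2)$.*

*Proof.* We may assume that the inequality of Assumption 3.2 holds on $B(x^*,r)$. Put $F=\mathcal L-\mathcal L(x^*)$. Along a nonconstant flow line in this ball, $F$ vanishes at most once, and $\operatorname{sgn}(F)|F|^{1-\kappa}$ decreases at rate at least $c(1-\kappa)\|\nabla\mathcal L\|$. It therefore drops by at least $c(1-\kappa)r/4$ before the exit. Its initial value tends to zero with $g(r)$. ∎

**Lemma B.7.** *Under Assumptions 3.1–3.3, every strict saddle $x^*\in\mathcal B$ is escapable.*

*Proof.* Let $A=\nabla^2\mathcal L(x^*)$, let $P$ project onto its negative eigenspace, and put $P^\perp=I-P$. Choose $\lambda>0$ so that all negative eigenvalues are at most $-2\lambda$. For $\omega\in(0,1]$, define $J_\omega=P-\omega P^\perp$ and $Q_\omega(D)=\langle D,J_\omega D\rangle$. Then
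$$
-2\langle J_\omega D,AD\rangle\ge4\lambda\|PD\|^2\ge2\lambda Q_\omega(D)+2\lambda\omega\|D\|^2.\tag{2}
$$

Set $m=\lceil2/(\lambda\epsilon_0)\rceil$. Choose $\omega_0\in(0,1]$ with $\operatorname{tr}(J_{\omega_0}\Sigma(x^*))>0$, and put $\omega_i=4^{-i}\omega_0$. Then choose $r,c_0>0$ so that, on $B(x^*,r)$,
$$
\|\nabla^2\mathcal L-A\|\le\lambda\omega_m/4,\qquad \operatorname{tr}(J_\omega\Sigma)\ge c_0\quad\text{for all }\omega\le\omega_0.\tag{3}
$$
Write $\tau=b_j$, and let $T$ be the first time with $u_T-u_\tau\ge(2/\lambda)\log\tau$. Note that $T\le b_{j+m}$.

*Claim.* There is $q>0$ such that, for all large $j$ and all $X_j=x\in\mathcal B\cap B(x^*,r)$, some worker leaves $B(x^*,r)$ by time $T$ with probability at least $q$.

Suppose not. Then the exit probability tends to zero along a sequence of pairs $(j,x)$ with $j\to\infty$. Steps 1–3 take place along this sequence.

*Step 1: two independent runs.* Within a block, let $v_t=\bar\theta_t$ up to and including the start of the block's last round, and $v_t=\theta_{1,t}$ afterwards. Run an independent copy of Local SGD from $x$, define $v'_t$ in the same way, and let $D_t=v_t-v'_t$.

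Let $\nu$ be the first time at which one of the following occurs in either copy:

- a worker is outside $B(x^*,r)$;
- before the last round of a block, a worker is farther than $2\eta_\tau^{1/3}$ from the average of its copy.

All rounds of a block except the last lie in its first window. So our supposition and Lemma B.1 give $\mathbb P(\nu\le T)=o(1)$.

For $t<\nu$, within a block,
$$
D_{t+1}=D_t-\eta_t\big(\nabla\mathcal L(v_t)-\nabla\mathcal L(v'_t)+e_t+n_t\big).
$$
The error $e_t$ comes from replacing the average of the gradients by the gradient at the average. It is zero in the last round of the block. Otherwise the linear Taylor terms cancel, so $\|e_t\|\le C\eta_\tau^{2/3}$. The noise $n_t$ is bounded and conditionally centered. Writing $\mathbb E_t$ for expectation given the past, (3) yields $\mathbb E_tQ_\omega(n_t)\ge2c_0/K$.

*Step 2: growth within a block.* In block $j+i$, use $\omega=\omega_i$ and write $Q_t=Q_\omega(D_t)$. Expand the quadratic form and apply (2). Three errors must be absorbed in the term $2\lambda\omega\eta_t\|D_t\|^2$:

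- the variation of the Hessian costs at most $\frac12\lambda\omega\eta_t\|D_t\|^2$, by (3);
- the term $2\eta_t\|D_t\|\|e_t\|$ costs at most $\frac14\lambda\omega\eta_t\|D_t\|^2+C\eta_t\|e_t\|^2$;
- the squared drift obeys this last bound too, for large $\tau$.

Therefore
$$
\mathbb E_tQ_{t+1}\ge(1+2\lambda\eta_t)Q_t+\lambda\omega\eta_t\|D_t\|^2+\frac{2c_0}K\eta_t^2-C\eta_t\eta_\tau^{4/3}.\tag{4}
$$
Also, $|Q_{t+1}-\mathbb E_tQ_{t+1}|\le C\eta_t(\|D_t\|+\eta_t)$.

Define $\Lambda_\tau=c_1/\eta_\tau$ and $\Lambda_{t+1}=\Lambda_t/(1+2\lambda\eta_t)$, so that $\Lambda_{t+1}\eta_t\le c_1$. By Hoeffding's lemma,
$$
\log\mathbb E_te^{-\Lambda_{t+1}Q_{t+1}}\le-\Lambda_{t+1}\mathbb E_tQ_{t+1}+Cc_1\Lambda_{t+1}\eta_t(\|D_t\|^2+\eta_t^2).
$$
Fix $c_1>0$ small enough that (4) absorbs the last term. Then
$$
\mathbb E_te^{-\Lambda_{t+1}Q_{t+1}}\le e^{-\Lambda_tQ_t-d_t},\qquad
d_t=\Lambda_{t+1}\Big(\frac{c_0}K\eta_t^2-C\eta_t\eta_\tau^{4/3}\Big).\tag{5}
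$$

Telescoping gives $\sum_t\Lambda_{t+1}\eta_t\le\Lambda_\tau/(2\lambda)$. Hence the negative terms in $\sum_td_t$ total $\mathcal O(\eta_\tau^{1/3})$. During the first unit of length after $\tau$, we have $t\le C\tau$, $\eta_t\ge c\eta_\tau$ and $\Lambda_{t+1}\ge c\Lambda_\tau$. So the sum of $d_t$ over that interval is bounded below by a positive constant.

Consider a block starting at time $b<T$, and let $b'$ be the earlier of its end and $T$. By (5), $\exp(-\Lambda_tQ_t+\sum_{b\le t'<t}d_{t'})$, stopped at $\nu$, is a supermartingale on $[b,b']$. Fix $y>0$. On the event $\{\nu>b,\ \Lambda_bQ_b\ge y\}$, Markov's inequality gives
$$
\mathbb P_b\big(\nu>b',\ \Lambda_{b'}Q_{b'}<y/2\big)\le e^{-y/2+o(1)}.\tag{6}
$$
In the first block, $Q_\tau=0$. There the lower bound on $\sum_td_t$ gives (6) for some constant $y>0$.

*Step 3: growth survives averaging.* Choose a finite set of unit vectors $e$ in the range of $P$ such that every unit vector in this range has inner product at least $1/2$ with one of them. For $S>0$, the sets
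$$
U_e=\Big\{D:2\langle e,D\rangle\ge\big(S+\omega\|P^\perp D\|^2\big)^{1/2}\Big\}
$$
are convex, and
$$
\{Q_\omega\ge S\}\subseteq\bigcup_eU_e\subseteq\{Q_{\omega/4}\ge S/4\}.
$$

At the end $b'$ of a block, the differences $\theta_{k,b'}-\theta'_{k,b'}$ are i.i.d. given the start of its last round. The first of them is $D_{b'}$. Their average is the initial value of $D$ in the next block. Suppose that $\Lambda_{b'}Q_{b'}\ge y/2$ with probability bounded away from zero. By Lemma B.3 with $S=y/(2\Lambda_{b'})$, the next block starts with $\Lambda Q\ge y/8$ with probability bounded away from zero.

Alternate this argument with (6) at most $m$ times, using $\mathbb P(\nu\le T)=o(1)$. We obtain a constant $y'>0$ with
$$
\liminf\mathbb P(\nu>T,\ \Lambda_TQ_T\ge y')>0.
$$
But on $\{\nu>T\}$ we have $Q_T\le4r^2$, while $\Lambda_T\le\Lambda_\tau e^{-\lambda(u_T-u_\tau)}\le C\tau^{a-2}\to0$. This contradiction proves the Claim.

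*Step 4: an exit lowers the loss.* The interval $[\tau,T]$ is covered by at most $n=2m+1$ windows. Put $r_n=r$ and $r_{i-1}=g(r_i)$, with $g$ from Lemma B.6. Start from $x\in B(x^*,r_0)$.

Suppose that $\mathcal E_j$ holds and a worker leaves $B(x^*,r)$ by time $T$. Let $i$ be the first index such that some worker has a position outside $B(x^*,r_i)$ in the $i$-th window. Since balls are convex, that worker began the window in $B(x^*,r_{i-1})$. By Lemmas B.1 and B.6, it reaches a loss of at most
$$
\mathcal L(x^*)-r_{i-1}+o(1)\le\mathcal L(x^*)-r_0/2.
$$
This happens with probability at least $q/2$. Lemma B.5 now shows that $x^*$ is escapable with $\delta=r_0/4$. ∎

*Proof for Theorem 3.1.* Let $O$ be the open $1/n$-neighborhood of the critical set in $\mathcal B$. By Lemma B.4 and the Markov property, $X_j\in O$ infinitely often, almost surely. This holds for every $n$, so compactness gives the first assertion. For the second, take neighborhoods of $\Gamma$ and use Lemma B.7 as well. ∎

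### B.3 Proof for Theorem 3.2

Each $\zeta\in\Gamma$ has an open ball on which $\mathcal L\ge\mathcal L(\zeta)$ and the inequality of Assumption 3.2 holds. Critical points in this ball have loss $\mathcal L(\zeta)$, so they are local minimizers. By compactness, the radius and the constants $c,\kappa$ can be chosen independently of $\zeta$.

By Lemma B.6, flow lines started close enough to $\zeta$ never leave a prescribed small ball around it. Hence they approach $\Gamma$. So $\Gamma$ is an asymptotically stable compact set for the flow on $\mathcal B$, and it uniformly attracts
$$
O=\{x\in\mathcal B:\operatorname{dist}(x,\Gamma)<\delta_0\}
$$
for some $\delta_0>0$.

**Lemma B.8 (Stability).** *Assume the hypotheses of Item 1 or Item 3, and fix a small $\delta>0$. There are numbers $p_j\to0$, summable if $a>1/2$, with the following property. Given $X_j\in O$, with probability at least $1-p_j$, the event $\mathcal N_{b_j}$ holds and $\Delta_t\le\delta$ for all $b_j^\sharp\le t\le b_{j+1}$.*

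*Proof.* Put $t_1=b_j^\sharp$. By Lemma B.1 and uniform attraction, on $\mathcal N_{b_j}$ all workers are within $o(1)$ of a common point $\zeta\in\Gamma$ at time $t_1$. The rest of the block lies in a single round $s$.

Fix one worker $\theta_t$, and stop it when it leaves $B(\zeta,\delta)$. Write $F=\mathcal L-\mathcal L(\zeta)$ and $G_t=\nabla\mathcal L(\theta_t)$. Since the steps are $o(1)$, we have $F(\theta_t)\ge0$ up to and including the stopping time. Sums below run over $t_1\le r<t$.

*Item 1.* Let $\pi$ be the nearest-point projection onto $\Gamma$, which is smooth near $\Gamma$. By nondegeneracy, both $F(\theta)$ and $\|\nabla\mathcal L(\theta)\|^2$ are comparable to $\|\theta-\pi(\theta)\|^2$. The linear term of $\nabla\mathcal L$ at $\pi(\theta)$ is normal to $\Gamma$, so
$$
\|\partial\pi(\theta)\nabla\mathcal L(\theta)\|\le C\|\nabla\mathcal L(\theta)\|^2.
$$
With $S_t=\sum\eta_r\|G_r\|^2$, Taylor expansion gives
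$$
\begin{aligned}
F(\theta_t)+S_t&=F(\theta_{t_1})+M_t+\mathcal O\big(\textstyle\sum\eta_r^2\big),\\
\pi(\theta_t)-\pi(\theta_{t_1})&=N_t+\mathcal O\big(S_t+\textstyle\sum\eta_r^2\big).
\end{aligned}\tag{7}
$$
Here $M_t=-\sum\eta_r\langle G_r,z_r\rangle$ and $N_t=-\sum\eta_r\partial\pi(\theta_r)z_r$ are martingales.

Once $F(\theta_{t_1})$ and $V_s$ are small, (7) shows that an exit requires $\sup_t(|M_t|+\|N_t\|)$ to exceed a positive constant depending on $\delta$. By Doob's inequality, this has probability at most $CV_s$.

*Item 3.* Define
$$
\psi_t(f)=\frac{\big(f+\eta_t^{1/(2\kappa)}\big)^{1-\kappa}}{1-\kappa},\qquad w_t=\psi_t'(F(\theta_t))\le\eta_t^{-1/2}.
$$
The function $\psi_t(f)$ is nonnegative, concave in $f$, and nonincreasing in $t$. Moreover,
$$
F(\theta_{t+1})-F(\theta_t)\le-\eta_t\|G_t\|^2-\eta_t\langle G_t,z_t\rangle+C\eta_t^2.
$$
Multiply by $w_t$ and sum. With $\tilde S_t=\sum\eta_rw_r\|G_r\|^2$ and $\tilde M_t=-\sum\eta_rw_r\langle G_r,z_r\rangle$, we get
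$$
\tilde S_t\le\psi_{t_1}(F(\theta_{t_1}))+CW_s+\tilde M_t=o(1)+\tilde M_t.
$$

Let $\chi=\sigma^{-2}\eta_{b_j}^{-1/2}$. Since $\eta_rw_r\le\eta_{b_j}^{1/2}$, Hoeffding's lemma shows that $\exp(\chi(\tilde M_t-\tilde S_t/2))$ is a supermartingale. For any fixed $\delta'>0$, it follows that $\sup_t\tilde S_t\le2\delta'+o(1)$, except with probability $e^{-\chi\delta'}$.

Assumption 3.2 gives $1/w_t\le C\|G_t\|+\eta_t^{1/2}$. Distinguishing whether $\|G_t\|\ge\eta_t^{1/2}$, we obtain $\|G_t\|\le Cw_t\|G_t\|^2+\eta_t^{1/2}$. Hence
$$
\|\theta_t-\theta_{t_1}\|\le C\tilde S_t+W_s+\Big\|\sum\eta_rz_r\Big\|.
$$
Choose $\delta'$ small relative to $\delta$, and apply Doob's inequality to the last sum. The exit probability is at most $e^{-\chi\delta'}+CV_s$.

In both cases, for large $j$ we may take
$$
p_j=\mathbb P(\mathcal N_{b_j}^c)+CV_s+Ke^{-c\eta_{b_j}^{-1/2}},
$$
with the first term replaced by its uniform bound from Section B.1. Different blocks correspond to different rounds $s$, so $(p_j)$ has the stated properties. ∎

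*Proof for Theorem 3.2, Items 1 and 3.* Every point outside $O$ is escapable. By Lemmas B.4 and B.8,
$$
\mathbb P(X_{j+m}\notin O)\le(1-p)\,\mathbb P(X_j\notin O)+o(1).
$$
Thus $\mathbb P(X_j\notin O)\to0$. Since $\delta$ in Lemma B.8 is arbitrary, the maximum of $\Delta_t$ over $[b_j^\sharp,b_{j+1}]$ tends to zero in probability. So does $\operatorname{dist}(X_{j+1},\Gamma)\le\Delta_{b_{j+1}}$. Lemma B.1 and the stability of $\Gamma$ under the flow then cover the first window of each block.

Now let $a>1/2$. By Borel–Cantelli, for each $\delta$ only finitely many blocks start in $O$ and violate the conclusion of Lemma B.8. By Lemma B.4, the chain visits $O$ infinitely often, so it eventually stays there. The same reasoning as above then gives $\Delta_t\to0$ almost surely. ∎

*Proof for Theorem 3.2, Item 2.* Suppose that $\Delta_t\to0$ in probability, but $V_s\ge v_0>0$ along a subsequence. Fix $\delta$ so small that $\operatorname{tr}(\partial\pi\,\Sigma\,\partial\pi^\top)\ge c$ within distance $\delta$ of $\Gamma$. Let $v\in(0,v_0)$ be small; the constants below do not depend on $v$.

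Let $t_s$ be the first time with $\sum_{\tau_s\le r<t_s}\eta_r^2\ge v$. Then $t_s\le\tau_{s+1}$, and this sum is $v+o(1)$. With probability $1-o(1)$, the round starts within $o(1)$ of some $\zeta\in\Gamma$. Condition on such a start, and apply (7) on $[\tau_s,t_s]$ to workers 1 and 2, each stopped on leaving $B(\zeta,\delta)$.

As before, each is stopped with probability at most $Cv$. Taking expectations in the first line of (7) gives $\mathbb ES_{t_s}\le Cv+o(1)$. The difference $N$ of their independent martingales $N_{t_s}$ satisfies $\mathbb E\|N\|^2\ge cv$. Burkholder's inequality gives $\mathbb E\|N\|^4\le Cv^2$. By the Paley–Zygmund inequality,
$$
\mathbb P(\|N\|\ge c_2\sqrt v)\ge c_2
$$
for a constant $c_2>0$.

The remainders in the second line of (7) have mean $\mathcal O(v)+o(1)$. Together they exceed $c_2\sqrt v/2$ with probability $\mathcal O(\sqrt v)+o(1)$. So, for $v$ small enough, with probability at least $c_2/2$ neither worker is stopped and
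$$
\|\pi(\theta_{1,t_s})-\pi(\theta_{2,t_s})\|\ge c_2\sqrt v/2.
$$
Since $\pi$ is Lipschitz near $\Gamma$, this contradicts $\Delta_{t_s}\to0$ in probability. ∎

### B.4 Proof for Proposition 4.1

Sufficiency follows from Theorem 3.2. For necessity, identify $\mathbb R^2$ with $\mathbb C$. Consider a round that starts at a nonzero point. Almost surely no worker hits $0$, and by rotation invariance each worker follows
$$
\theta_{t+1}=\frac{\theta_t}{|\theta_t|}\Big(|\theta_t|-\eta_t|\theta_t|(|\theta_t|^2-1)-\eta_te^{i\phi_t}\Big),
$$
with i.i.d. uniform angles $\phi_t$.

Condition on all the values $\cos\phi_t$. The moduli $|\theta_t|$ are then determined. Step $t$ rotates the iterate by $\pm\vartheta_t$, with independent fair signs. Since $|\theta_{t+1}|\le2$, we have $|\sin\vartheta_t|\ge\eta_t|\sin\phi_t|/2$.

Put $Z_k=\theta_{k,\tau_{s+1}}/|\theta_{k,\tau_{s+1}}|$. Given the start of the round,
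$$
|\mathbb EZ_k|\le\mathbb E\prod_t|\cos\vartheta_t|\le\prod_t\Big(1-\frac{\eta_t^2}{16}\Big)\le e^{-V_s/16}.
$$
By conditional independence,
$$
\mathbb E\Big|\frac1K\sum_kZ_k\Big|^2\le\frac1K+\Big(1-\frac1K\Big)e^{-V_s/8}.\tag{8}
$$

Suppose that $\mathcal L(\bar\theta_{\tau_s})\to0$ in probability. Then $|\bar\theta_{\tau_{s+1}}|\to1$ in probability. Each round lies in one block, so Lemma B.2 also gives $|\theta_{k,\tau_{s+1}}|\to1$ in probability. Hence the left side of (8) tends to $1$. As $K\ge2$, this forces $V_s\to0$. ∎
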